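# Normal Forms and Saddle Avoidance for Two-Layer Sigmoidal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the local geometry of every stationary point of a two-layer tanh or logistic network on generic data, for all widths and sample sizes. Vector outputs are allowed, and so are hidden biases when there are no more outputs than inputs. After an analytic change of coordinates, the loss is a quadratic form plus cubic terms $\nu Q(u)$, one for each "dormant" neuron, where $Q$ is a nondegenerate inner Hessian. In particular, three derivatives decide whether a stationary point is a local minimum. The cubic terms create non-strict saddles, to which the standard avoidance theorems do not apply. We prove that they are avoided too: from almost every initialization, gradient flow either is unbounded or converges exponentially fast to a local minimum. A corresponding result holds for gradient descent. The main tool is Ax's transcendence theorem, which supplies the transversality that a parameter count does not give for wide networks.

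## 1 Introduction

A widely used premise in the theory of neural networks is that gradient descent does not stop at saddle points. The theorem behind this premise concerns *strict* saddles, where the Hessian has a negative eigenvalue [8]. Other saddles can be real traps. For example, the gradient flow of $c^2+u^3$ converges to the origin from an entire half-plane.

Neuron splitting shows that this distinction matters even with one hidden layer. Duplicating a neuron turns a stationary point into a plateau of stationary points [2]. Ding, Li and Sun [1] classified the points on the plateau of a local minimum when a per-neuron matrix, the *inner Hessian*, is definite or indefinite. In the definite case, a region of local minima is bounded by saddles. These boundary saddles are limits of local minima, so none of them is strict.

Their work leaves three questions. Do singular inner Hessians occur for typical data? What degenerate stationary points exist besides those on split plateaus? Can the saddles trap a gradient method?

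**Our contributions: all stationary points, and the ones that training can reach.** We answer these questions for almost every data set and all widths at once.

- Singular inner Hessians do not occur. For scalar outputs, the definite and indefinite cases of [1] cover every local minimum with positive loss.
- Every stationary point, whether or not it comes from a narrower network, has an explicit polynomial normal form of degree at most three.
- Gradient flow and gradient descent almost surely avoid *all* saddles, and their convergent trajectories converge at a linear rate. For gradient descent, this excludes finitely many step sizes and limits exactly at the stability threshold.

The limit need not be a global minimum: suboptimal local minima exist in wide networks [14]. We also do not rule out unbounded trajectories, such as those studied in [15].

## 2 Related Works

**Neuron splitting and critical sets.** Splitting and its curvature matrix go back to Fukumizu and Amari [2], and the matrix also drives the growth algorithm of [7]. Embedded stationary points were studied further in [3, 4, 5, 1]. Zhang, Zhang and Luo [6] described the stationary points representing a given function, and showed that a neuron with zero output weight gives a saddle. These works relate wide stationary points to narrow ones. They leave open how degenerate the underlying points can be.

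**Saddle avoidance.** Strict saddles are avoided almost surely [8], and [9] extends this method to shallow ReLU networks with affine targets. Wei et al. [22] studied reduced learning equations near plateaus. Achour, Hryniewicz and Westdickenberg [10] treat non-strict saddles by blow-up, and our rescaling is in the same spirit. Their criterion uses the lowest nonvanishing Taylor term, so it does not apply when the Hessian is nonzero and positive semidefinite. Anandkumar and Ge [11] escape some degenerate saddles with an algorithm that uses third derivatives.

**Generic nondegeneracy.** Cooper [12] applied Sard's theorem to the set of interpolating networks. Generic regularizers can make the loss a Morse function [13], but they remove the plateaus. Here only the data are generic.

## 3 Preliminaries

### 3.1 Network Settings

Let the rows of $X\in\mathbb R^{n\times d}$ and $Y\in\mathbb R^{n\times q}$ be the inputs and labels. A network of width $m$ has weights $w_i\in\mathbb R^d$, $v_i\in\mathbb R^q$ and predictions
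$$\hat Y(\theta)=\sum_{i=1}^m\sigma(Xw_i)v_i^\top+\mathbf 1v_0^\top .$$
The output bias $v_0$ is optional. Hidden biases are modeled by fixing the last column of $X$ to be $\mathbf 1$. In that case $e$ denotes the last basis vector of $\mathbb R^d$, and $\pi=I-ee^\top$. Without hidden biases, $\pi=I$. "Almost every data set" refers to Lebesgue measure on the free entries of $(X,Y)$.

**Assumption 1.** One of the following holds.

- (A) There are no hidden biases, $\sigma(t)$ is a rational function of $e^{\beta t}$ for some $\beta>0$, and $\sigma$ is finite with $\sigma'\ne0$ on $\mathbb R$. This includes tanh and the logistic function.
- (B) There are hidden biases, $\sigma$ is tanh or logistic, and $q\le d-1$.

Fix any analytic function $\ell:\mathbb R^{n\times q}\to\mathbb R$. The loss and the residual are
$$L(\theta)=\ell(\hat Y)-\langle Y,\hat Y\rangle,\qquad R=\nabla\ell(\hat Y)-Y .$$
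Up to a constant, $\ell=\frac12\|\cdot\|^2$ gives the quadratic loss. Binary cross-entropy with soft labels is another example. A *saddle* is a stationary point that is not a local minimum.

### 3.2 Anchors and Dormant Neurons

For a fixed residual $R$, define
$$F_j(w)=R^\top\sigma^{(j)}(Xw),\qquad A_j(w)=R^\top\operatorname{diag}\big(\sigma^{(j+1)}(Xw)\big)X .$$
Thus $A_j$ is the Jacobian of $F_j$. Write $F=F_0$, $A=A_0$ and
$$\varphi_R(v,w)=v^\top F(w),\qquad \rho_v=\sigma'(Xw)\circ Rv,\qquad G_v=X^\top\operatorname{diag}\big(\sigma''(Xw)\circ Rv\big)X,$$
where $\circ$ is the entrywise product. The matrix $G_v$ is the inner Hessian of [1].

At a stationary point of $L$, each neuron is a stationary point of $\varphi_R$:
$$F(w)=0,\qquad A^\top v=X^\top\rho_v=0. \tag{1}$$
Put $U=\ker A$ and $N=\ker A^\top$. Note that $N\supseteq\ker R$.

**Definition 1 (Anchor).** A zero $w$ of $F$ is an *anchor* if $N\neq\ker R$. It is *regular* if either $U=0$, or $N=\ker R\oplus\mathbb Rv$ for some $v$ and the form $G_v$ is nondegenerate on $U$.

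**Definition 2 (Dormant neuron).** A neuron $(v,w)$ is *dormant* if $Rv=0$ and $w$ is an anchor with $U\ne0$.

For $q=1$ and $R\neq0$, an anchor is a point where $F$ and $\nabla F$ vanish. It is regular when $\nabla^2F$ is nonsingular, and a dormant neuron is one with zero output weight at an anchor. For $q>1$, the condition $Rv=0$ allows $v\ne0$, so a dormant neuron need not be removable.

## 4 Main Results

Throughout this section Assumption 1 holds. The statements hold for almost every data set, and the exceptional set does not depend on the width.

### 4.1 Geometry of Stationary Points

**Theorem 1.** *At every stationary point of every width, each hidden weight that is an anchor is regular.*

**Theorem 2.** *Let $\theta^*$ be a stationary point of any width, with $k$ dormant neurons. There are analytic coordinates $(c,s,\nu_1,u_1,\dots,\nu_k,u_k)$ centered at $\theta^*$ in which*
$$L=L(\theta^*)+\frac12\sum_l\pm c_l^2+\sum_{j=1}^k\nu_jQ_j(u_j). \tag{2}$$
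*Here each $\nu_j$ is a scalar, each $u_j$ has positive dimension, and each $Q_j$ is a nondegenerate quadratic form.*

**Corollary 1.**

1. *A stationary point is a local minimum if and only if its Hessian is positive semidefinite and its third derivative, restricted to the kernel of the Hessian, is zero.*
2. *Near every stationary point, $|L-L(\theta^*)|\le C\|\nabla L\|^{3/2}$. Near every local minimum, $L-L(\theta^*)\le C\|\nabla L\|^2$.*
3. *If $q=1$, all inner Hessians are nonsingular at every local minimum with $R\ne0$.*

### 4.2 Limits of Gradient Methods

**Theorem 3.** *Fix any width.*

1. *For almost every initialization, the gradient flow of $L$ either is unbounded or converges exponentially fast to a local minimum.*
2. *Let $\eta>0$ be such that $1/\eta$ is not an eigenvalue of $\nabla^2L(0)$. For almost every initialization, the following holds. If $\theta_{t+1}=\theta_t-\eta\nabla L(\theta_t)$ converges to $\theta^*$ and $\lambda_{\max}(\nabla^2L(\theta^*))\ne2/\eta$, then $\theta^*$ is a local minimum and the convergence is linear.*

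Both conditions on the trajectory in part 2 hold if it stays in a compact convex set on which $\eta\|\nabla^2L\|<2$ [19]. Table 1 summarizes the results.

| Normal form (2) | Type of point | Gradient flow |
|---|---|---|
| Some square is negative | Strict saddle | Avoids it almost surely |
| No negative square, $k\ge1$ | Non-strict saddle | Avoids it almost surely |
| No negative square, $k=0$ | Local minimum | Any convergence to it is exponential |

*Table 1: The three types of stationary points.*

The second row occurs whenever a narrower scalar-output network has a local minimum with $R\ne0$. Append a copy of one neuron with zero output weight. The copy is dormant, and the Hessian stays positive semidefinite.

Generic data alone would not give these conclusions for an arbitrary model. Take $d=q=1$ and the quadratic loss, and add a skip connection: $f(x)=bx+v\tanh(wx)$. At $w=0$ and $v\neq0$, with $b$ the least-squares coefficient, the loss has local form $c^2+u^3$ whenever $\sum_lR_lx_l^3\ne0$. For $n\ge2$ this condition is generic, and the resulting saddle-node is of a type excluded by (2).

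## 5 Proof Idea: A Perspective of Data Perturbation

### 5.1 Proving nondegeneracy: moving the inputs without the activations

By Sard's theorem, a degeneracy present for generic data persists when the data move. The inputs enter (1) twice, once inside the activation and once through the factor $X^\top$. If we could vary only the second occurrence, we could tilt the gradient of a neuron in any free direction. A singular inner Hessian could not absorb every such tilt.

No actual perturbation of the data does this. However, the stationarity equations are algebraic in the exponentials of the pre-activations. Ax's theorem lets us construct a *formal* derivation with the desired effect, and every identity survives it.

### 5.2 Avoiding saddles: comparing two rates

By (2), a trajectory converging to a non-strict saddle does so at rate $O(1/t)$. The cubic term is linear in each $\nu_j$, so its Hessian always has a nonpositive eigenvalue. Two trajectories separated in the corresponding direction cannot approach each other at rate $1/t$. The convergent trajectories therefore lie on countably many Lipschitz graphs of positive codimension.

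## 6 Proof of Theorems

Lemmas stated without proof are proved in Appendix A.

### 6.1 Proof of Theorem 1

Let $J$ be the Jacobian of $\hat Y(\theta)$, so that $\nabla L=J^\top R$. Let $H=\nabla^2L$. Let $B$ be the Hessian of $\langle R,\hat Y(\theta)\rangle$ with $R$ frozen, and put $\mathcal Z=J(\ker B)$. A vector $\dot\theta$ lies in $\ker B$ exactly when, for each neuron,
$$A\dot w_i=0,\qquad A^\top\dot v_i+G_{v_i}\dot w_i=0. \tag{3}$$

**Lemma 1.** *For almost every data set, each stationary point extends to a* branch*: an analytic family $\theta(X,Y)$ of stationary points over a ball of data sets. Along it, the ranks of $R$, $Rv_i$, $A(w_i)$ and $B$ are constant, as are $\dim\mathcal Z$ and the property that $w_i$ is a regular anchor. Writing $\theta_Y,R_Y$ for derivatives in $Y$, we have at each point:*

1. $\ker H=\ker B\cap\ker J$;
2. $\operatorname{im}R_Y=\mathcal Z^\perp$;
3. *$\theta_Y(\ker R_Y)\subseteq\ker B$, and $J\theta_Y(\ker R_Y)=\mathcal Z$.*

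Let $K$ be the fraction field of the complex-valued analytic functions on a ball, and let $\Omega$ be its space of Kähler differentials over $\mathbb C$. The $K$-linear functionals on $\Omega$ are the $\mathbb C$-linear derivations of $K$. For a real analytic function $t$, put
$$\omega(t)=\frac{\mathrm d(e^{\beta t})}{\beta e^{\beta t}}-\mathrm dt\in\Omega .$$
The coordinate derivatives annihilate $\omega(t)$, but other derivations need not. Since $\sigma^{(j)}$ is rational in $e^{\beta t}$,
$$\mathrm d\,\sigma^{(j)}(t)=\sigma^{(j+1)}(t)\,\big(\mathrm dt+\omega(t)\big). \tag{4}$$
We apply this notation entrywise to vectors.

**Lemma 2 (Ax [16]).** *Let $t$ be a vector of real analytic functions, and let $M$ be a vector over $K$ with $M^\top\omega(t)=0$. Then $M$ is a $K$-linear combination of rational vectors $z$ for which $z^\top t$ is constant. In particular, $M^\top\mathrm dt=0$.*

**Lemma 3.** *Almost every $X$ has the following properties.*

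1. *If a subspace $\mathcal N\subseteq\mathbb R^n$ is spanned by rational vectors and $X^\top$ is not injective on it, then $X^\top\mathcal N\supseteq\operatorname{im}\pi$.*
2. *For every $R$, the vector $\pi w$ is constant along each analytic curve of solutions of (1) with $Rv\neq0$.*

Now fix a branch, let $K$ be the field of its ball, and write $t_i=Xw_i$. The next lemma gives the formal derivation.

**Lemma 4.** *Let $w=w_1$. For every $\Delta\in K^{n\times d}$ with $\Delta\pi=\Delta$, there are a derivation $D$ of $K$ and a vector $h\in K^d$ such that*
$$DX=\Delta,\qquad DR=0,\qquad D\sigma^{(j)}(Xw)=\sigma^{(j+1)}(Xw)\circ Xh\quad(j\ge0).$$

*Proof.* By (4), it suffices that $(0,\Delta,0)$ lie in the image of the linear map
$$(D,h)\mapsto\big(DR,\ DX,\ (\mathrm dt_1+\omega(t_1))(D)-Xh\big).$$
The target is finite-dimensional. By duality, we must show that every relation
$$\langle Z,\mathrm dR\rangle+\langle C,\mathrm dX\rangle+M^\top\big(\mathrm dt_1+\omega(t_1)\big)=0,\qquad X^\top M=0,\quad C\pi=C, \tag{5}$$
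has $C=0$.

Evaluate (5) on the coordinate derivatives in $Y$. The last two terms vanish, so $Z\perp\operatorname{im}R_Y$. By Lemma 1, $Z=J\dot\theta$ for some $\dot\theta\in\theta_Y(\ker R_Y)\subseteq\ker B$, over $K$. Since $R_Y$ has constant rank, vectors in its kernel are tangent to curves on which $X$ and $R$ are fixed. Lemma 3(2) therefore shows that each neuron has $Rv_i=0$ or $\pi\dot w_i=0$.

Apply $\mathrm d$ to $J^\top R=0$ and contract with $\dot\theta$. The terms in $\mathrm dv_i$ vanish by (3). The terms in $\mathrm dX$ are $\rho_{v_i}^\top(\mathrm dX)\dot w_i$, which vanish by the previous paragraph. What remains is
$$\langle Z,\mathrm dR\rangle+\sum_iM_i^\top\big(\mathrm dt_i+\omega(t_i)\big)=0,$$
where $M_i=\sigma'(t_i)\circ R\dot v_i+\sigma''(t_i)\circ Rv_i\circ X\dot w_i$. By (3), $X^\top M_i=0$. Subtracting from (5) gives vectors $M_i'$ with $X^\top M_i'=0$ and
$$\langle C,\mathrm dX\rangle+\sum_iM_i'^\top\mathrm dt_i+\sum_iM_i'^\top\omega(t_i)=0. \tag{6}$$

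Here $M_i'^\top\mathrm dt_i=M_i'^\top(\mathrm dX)w_i$. Hence the last sum in (6) is a combination of the entries of $\mathrm dX$. Evaluating on the coordinate derivatives in $X$ shows that this combination is zero. By Lemma 2, the middle sum is then zero too. Thus $\langle C,\mathrm dX\rangle=0$, and $C=0$. ∎

Suppose that $w=w_1$ is an anchor with $U\ne0$. It is enough to prove regularity over $K$. Regularity then holds on a dense subset of the ball, and hence on all of it by Lemma 1.

Fix a real analytic $v\in N\setminus\ker R$. Then $\rho_v\ne0$. Applying $D$ to (1), for any $v'\in N$, gives
$$h\in U,\qquad \Delta^\top\rho_{v'}+A^\top Dv'+G_{v'}h=0. \tag{7}$$
Consequently,
$$\rho_{v'}^\top\Delta u+u^\top G_{v'}h=0\qquad(u\in U). \tag{8}$$
Let $U_0$ be the null space of the form $G_v$ on $U$. Since $\Delta$ is arbitrary, (8) implies
$$U_0\subseteq\ker\pi. \tag{9}$$

**Step 1: confining $h$.** We find a subspace $U'\subseteq U$ that contains every $h$ and meets $\ker\pi$ trivially. If $U\cap\ker\pi=0$, take $U'=U$.

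Otherwise we are in case (B), with $e\in U$ and $F_1=Ae=0$. Since $w$ is an anchor, $\operatorname{rank}A\le q-1\le d-2$. Thus $\dim U\ge2$. For both activations,
$$\sigma^{(j)}=\sigma'\,p_j(\sigma)\quad(j\ge1),\qquad p_j\text{ a polynomial of degree }j-1. \tag{10}$$

We claim that some $F_j$ is nonzero. Suppose not. By (10) and interpolation, each column of $R$ sums to zero on each level set of $l\mapsto(Xw)_l$. So does $\rho_v$. The vectors with this property form a rational subspace $\mathcal N$, and $X^\top\mathcal N\perp w$. Since $X^\top\rho_v=0$, Lemma 3(1) gives $\pi w=0$.

It follows that $X^\top Rv=0$ and $U=\ker R^\top X$. Applying $D$ to the first identity gives $(Rv)^\top\Delta u=0$ for all $u\in U$ and all $\Delta$. Hence $U\subseteq\ker\pi$, contradicting $\dim U\ge2$. This proves the claim.

Let $p\ge1$ be minimal with $F_{p+1}\neq0$, and set $U'=\bigcap_{j\le p}\ker A_j$. For $j\le p$ we have $0=DF_j=A_jh$, so $h\in U'$. Also $A_pe=F_{p+1}\ne0$, so $e\notin U'$.

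In both cases $\pi U\ne0$, and (8) and (9) give
$$\rho_v^\top\Delta u=0\ \text{ for all }u\in U\quad\Longrightarrow\quad h\in U_0\cap U'=0. \tag{11}$$

**Step 2: $N=\ker R\oplus Kv$.** Otherwise there is $v'\in N$ with $\rho_{v'}$ independent of $\rho_v$. Choose $\Delta$ with $\Delta^\top\rho_v=0$ and $\rho_{v'}^\top\Delta u\neq0$ for some $u\in U$. Then $h=0$ by (11), which contradicts (8).

**Step 3: $U_0=0$.** By (9), the only alternative is $U_0=Ke$ in case (B). Assume this. By (8), the vectors $h\in U'$ represent every linear functional on $U/Ke$. Hence $U=U'\oplus Ke$, and $U'\ne0$.

First we show that $F_2=0$. We have $v^\top F_2=e^\top G_ve=0$, so $F_2\perp N$ by Step 2. Given $\alpha\in K^q$, choose $\Delta$ with $\Delta^\top\rho_v=-A^\top\alpha$, which is possible because $Ae=0$. Then $h=0$ by (11), and $Dv\in\alpha+N$ by (7). Therefore
$$0=D(v^\top F_2)=\alpha^\top F_2 .$$
Thus $F_2=A_1e=0$, and $A_1$ vanishes on all of $U$.

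Next fix $0\ne u\in U'$, and let $z\in K^n$ satisfy $R^\top(\sigma'(Xw)\circ z)=0$. Take $\Delta=zb^\top$ with $\pi b=b$ and $b^\top u=1$. Then $\Delta^\top\rho_v=0$, so $h=0$. Applying $D$ to $Au=0$ gives $Du\in U$. Applying it to $A_1u=0$ now gives $R^\top(\sigma''(Xw)\circ z)=0$.

Since this holds for all such $z$, the column space of $R$ is invariant under entrywise multiplication by $(\sigma''/\sigma')(Xw)$. By (10), it is invariant under every polynomial in $\sigma(Xw)$. Together with $F_1=0$, this gives $F_j=0$ for all $j$, contradicting Step 1. The anchor is therefore regular. ∎

### 6.2 Proof of Theorem 2

**Lemma 5.** *Near each neuron of a branch there are centered analytic coordinates in which $\varphi_R$ is a nondegenerate quadratic form in some of the coordinates. If the neuron is dormant, a term $\nu Q(u)$ as in (2), in other coordinates, is added. With $X$ fixed, the coordinates can be chosen to depend analytically on $Y$ so that this polynomial is independent of $Y$.*

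Apply Lemma 5 to all neurons of $\theta^*$, and let $R$ be the residual at $\theta^*$. We obtain coordinates $(a,s^\circ,\xi)$, with $\xi=(\nu_j,u_j)_{j\le k}$ and the output bias among the $s^\circ$, such that
$$\langle R,\hat Y(\theta)\rangle=Q_0(a)+P(\xi),\qquad P(\xi)=\sum_j\nu_jQ_j(u_j), \tag{12}$$
where $Q_0$ is nondegenerate. Put $E=\hat Y(\theta)-\hat Y(\theta^*)$. We examine its components in $\mathcal Z^\perp$ and $\mathcal Z$. All ideals below are ideals of analytic germs at $\theta^*$.

Differentiate (12) in $Y$, using the moving coordinates of Lemma 5. This expresses $\langle R_Y\dot Y,\hat Y(\theta)\rangle$ as an analytic combination of the first derivatives of (12). By Lemma 1(2), the $\mathcal Z^\perp$-component of $E$ lies in the ideal $(a,\nabla P)$.

Next consider a curve in the branch through $\theta^*$ with $X$ and $R$ fixed. It satisfies $a=0$, and dormant neurons stay dormant on it. Near any stationary point other than the origin, $\nu Q(u)$ is a quadratic form in suitable coordinates, which is impossible at a dormant neuron. So the curve also satisfies $\xi=0$.

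By Lemma 1(3), $J$ therefore maps the $s^\circ$-directions onto $\mathcal Z$. We may replace $\dim\mathcal Z$ of these coordinates by the $\mathcal Z$-component $b$ of $E$. Call the remaining ones $s$, and put $c=(a,b)$.

Taylor's formula for $\ell$ shows that $L-L(\theta^*)-\langle R,E\rangle$ lies in the square of the ideal generated by the entries of $E$. Hence
$$L-L(\theta^*)-P(\xi)\in(c,\nabla P)^2 .$$
By Lemma 1(1), $\ker H=\{c=0\}$, so the Hessian in $c$ is nonsingular. The solution $c(s,\xi)$ of $\nabla_cL=0$ lies in $(\nabla P)$, because $\nabla_cL|_{c=0}$ does. The Morse lemma with parameters now gives, after a change of $c$,
$$L=L(\theta^*)+\frac12\sum\pm c_l^2+P(\xi)+\nabla P^\top C(s,\xi)\nabla P$$
for an analytic matrix $C$.

We remove the last term by a device of Tougeron [21]. Write
$$P(\xi+z)=P(\xi)+\nabla P^\top z+z^\top\Gamma(\xi,z)z,\qquad\Gamma(0,0)=0 .$$
By the implicit function theorem, $S+S^\top\Gamma(\xi,S\nabla P)S=C$ has an analytic solution $S(s,\xi)$. Then $P(\xi+S\nabla P)=P+\nabla P^\top C\nabla P$. Since $\nabla P$ is quadratic, $\xi+S\nabla P$ can replace $\xi$ as a coordinate. This gives (2). ∎

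### 6.3 Proof of Corollary 1

The origin minimizes (2) exactly when no square is negative and $k=0$. The third derivative restricted to the Hessian kernel does not depend on the coordinates. This proves part 1.

For part 2, nondegeneracy of $Q$ gives
$$|\nu Q(u)|\le C|\nu|\,\|u\|\,|Q(u)|^{1/2}\le C'\|\nabla(\nu Q)\|^{3/2},$$
and the squares are bounded by a multiple of $\|\nabla L\|^2$.

For part 3, suppose that $v_i=0$. If $w_i$ is an anchor, the neuron is dormant. Otherwise the $(w_i,w_i)$ block of $H$ is zero and its $(v_i,w_i)$ block is not. Either case gives a saddle. So at a local minimum every $v_i$ is nonzero, every $w_i$ is an anchor, and Theorem 1 applies. ∎

### 6.4 Proof of Theorem 3

Let $T$ be the gradient descent map or the time-one map of the flow $\psi_\tau$. In both cases
$$T(\theta)=\theta-M(\theta)\nabla L(\theta), \tag{13}$$
where $M$ is analytic, and symmetric positive definite at stationary points. Indeed, $M=\eta I$ in the first case. In the second, $M=\int_0^1\partial_\theta\psi_\tau\,d\tau$, which equals $\int_0^1e^{-\tau H}d\tau$ at a stationary point.

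The Jacobian of $T$ is nonsingular almost everywhere, by analyticity and the choice of $\eta$. So preimages of null sets are null. Bounded trajectories of the flow converge [18], so we only consider convergent orbits.

**Step 1: linearly unstable limits.** At a stationary point, the Jacobian $I-MH$ is diagonalizable with real spectrum. Suppose it has an eigenvalue of modulus greater than one. Split the difference of two orbits as $\delta_++\delta_-$, where $\delta_+$ belongs to such eigenvalues. In an adapted norm and a small ball, the cone $\|\delta_-\|\le\|\delta_+\|$ is invariant and $\delta_+$ grows geometrically in it. The points whose orbits stay in the ball thus lie on a Lipschitz graph of positive codimension. Countably many balls suffice. This is the usual argument behind [8].

At the remaining limits, $MH$ has spectrum in $[0,2)$. Then $M-\frac12MHM$ is positive definite, so nearby
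$$L(T\theta)\le L(\theta)-\gamma\|\nabla L(\theta)\|^2 \tag{14}$$
for some $\gamma>0$. If $k=0$, the limit is a local minimum. By (14) and Corollary 1(2), the excess loss and the step lengths then decay geometrically. It remains to exclude $k\ge1$.

**Step 2: local equations.** Use the coordinates (2), and let $\mathcal S=\{c=0,\ \xi=0\}$. It suffices to treat orbits converging to a small piece of $\mathcal S$. To see this, group the stationary points in any chart (2) by the set of $j$ with $(\nu_j,u_j)=0$. Each group is a manifold. Near each of its points the other blocks become quadratic forms, so the group is locally the set $\mathcal S$ of another chart. Countably many pieces therefore cover all the limits in question.

The form (13) is preserved by coordinate changes, with $M$ transformed by congruence at stationary points. Write $M(s)$ for its value on $\mathcal S$. Its block $M_{cc}$ has spectrum in $(0,2)$. Replace $\xi$ by $\xi-M_{\xi c}M_{cc}^{-1}c$, and $s$ by $s-M_{sc}M_{cc}^{-1}c$. Then $T$ becomes
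$$\begin{aligned}
c^+&=(I-M_{cc}(s))c+O(\|c\|^2+\|\xi\|^2),\\
s^+&=s+O(\|c\|^2+\|\xi\|^2),\\
\xi^+&=\xi-W(s)\nabla P(\xi)+O(\|c\|^2+\|c\|\|\xi\|+\|\xi\|^3),
\end{aligned}\tag{15}$$
where $W=M_{\xi\xi}-M_{\xi c}M_{cc}^{-1}M_{c\xi}$ is positive definite. The remainders are analytic, and we may assume $\|I-M_{cc}(s)\|\le\kappa<1$.

**Lemma 6.** *If an orbit converges to a point of $\mathcal S$, then $c_t=O(t^{-2})$ and $t\xi_t$ converges.*

**Step 3: comparing two orbits.** Fix a possible limit $(\bar s,\bar\zeta)$ of $(s_t,t\xi_t)$. Give $\xi$-space the inner product defined by $W(\bar s)^{-1}$. The operator $\Lambda=W(\bar s)\nabla^2P(\bar\zeta)$ is self-adjoint. It has a nonpositive eigenvalue, because $\partial^2P/\partial\nu_1^2=0$.

Let $V_+\neq0$ be the sum of its nonpositive eigenspaces, and let $V_-$ be the orthogonal complement. Choose $\mu>0$ with $\Lambda\succeq\mu$ on $V_-$, and put $\varepsilon=\min(\mu/6,1/12)$. Choose a bounded convex neighborhood $\mathcal O$ of $(\bar s,\bar\zeta)$ on which
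$$\|W(s)\nabla^2P(\zeta)-\Lambda\|\le\varepsilon/2 .$$

For integers $C_0$ and $t_0$, consider the class of orbits satisfying
$$(s_t,t\xi_t)\in\mathcal O,\qquad\|c_t\|\le C_0t^{-2}\qquad(t\ge t_0).$$
We take $t_0$ large in terms of $\mathcal O$ and $C_0$. By Lemma 6, countably many classes contain all orbits converging to $\mathcal S$.

Let $(\delta c,\delta s,\delta_++\delta_-)$ be the difference of two orbits in one class, with $\delta_\pm\in V_\pm$. Put $p_t=\|\delta_+\|$, and suppose that at time $t$
$$p_t>0,\qquad\|\delta_-\|\le p_t,\qquad\|\delta c\|\le t^{-1/2}p_t,\qquad\|\delta s\|\le t^{1/2}p_t. \tag{16}$$
Differentiate (15) on the segment joining the orbits. All $s$-derivatives of $T-\mathrm{id}$ are $O(t^{-2})$. The other derivatives of the remainders are $O(t^{-1})$, and the $\xi$-derivative of the last remainder is $O(t^{-2})$. For large $t_0$, it follows that
$$\begin{aligned}
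p_{t+1}&\ge(1-3\varepsilon/t)\,p_t, &\qquad \|\delta_-^+\|&\le\big(1-(\mu-3\varepsilon)/t\big)\,p_t,\\
\|\delta c^+\|&\le(\kappa t^{-1/2}+C/t)\,p_t, &\qquad \|\delta s^+\|&\le(t^{1/2}+C/t)\,p_t .
\end{aligned}$$
These inequalities give (16) at time $t+1$. For the last condition, use
$$(t+1)^{1/2}(1-3\varepsilon/t)=t^{1/2}+(\tfrac12-3\varepsilon)t^{-1/2}+O(t^{-3/2}).$$

So (16) at time $t_0$ would force $p_t\ge\gamma' t^{-1/4}$ for some $\gamma'>0$ and all later $t$. This is impossible, because $\xi_t=O(1/t)$ on both orbits. Hence any two orbits of the class satisfy, at time $t_0$,
$$\|\delta_+\|\le\max\big(\|\delta_-\|,\ t_0^{1/2}\|\delta c\|,\ t_0^{-1/2}\|\delta s\|\big).$$
Their positions at that time lie on a Lipschitz graph of positive codimension, which is a null set. Taking preimages and a countable union completes the proof. ∎

## Appendix A: Proof of Lemmas

### A.1 Proof of Lemma 1

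For each width, partition the analytic set $\{(X,Y,\theta):\nabla L=0\}$ by the listed ranks and properties. These are semialgebraic conditions on the entries of analytic matrices. Each part is therefore semianalytic, and so is a countable union of analytic manifolds [18]. By Sard's theorem, almost every data set is a regular value of the projection from each of these manifolds, for all widths. Local sections of the projections give the branches.

Differentiating $J^\top R=0$ and the definition of $R$ gives
$$B\theta_Y+J^\top R_Y=0,\qquad R_Y=\nabla^2\ell\,J\theta_Y-I .$$
Since $H=B+J^\top\nabla^2\ell\,J$, we get $H\theta_Y=J^\top$. Thus $\ker H\subseteq\ker J$, which proves part 1.

The first equation gives $\operatorname{im}R_Y\subseteq\mathcal Z^\perp$ and $\theta_Y(\ker R_Y)\subseteq\ker B$. The second shows that $J\theta_Y$ is injective on $\ker R_Y$. Hence $\dim\mathcal Z\le\dim\ker R_Y\le\dim\mathcal Z$, and parts 2 and 3 follow. ∎

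### A.2 Proof of Lemma 2

We recall Ax's argument. A coordinate derivative $\partial$ acts on $\Omega$ by $f\,\mathrm dg\mapsto(\partial f)\,\mathrm dg+f\,\mathrm d(\partial g)$, and this action annihilates each $\omega(t)$. So the space of relations $M$ is closed under every $\partial$. Its reduced row echelon basis must then be constant, and it suffices to treat constant $M$.

Write $M=\sum_j\gamma_jz_j$, with integer vectors $z_j$ and $\mathbb Q$-linearly independent $\gamma_j\in\mathbb C$. With $f_j=e^{\beta z_j^\top t}$, the relation becomes
$$\sum_j\gamma_j\,\mathrm df_j/f_j-\mathrm d(\beta M^\top t)=0 .$$
Proposition 4 of [17] states that if $\sum\gamma_j\,\mathrm df_j/f_j+\mathrm dg=0$ in $\Omega$, with the constants $\gamma_j$ linearly independent over $\mathbb Q$, then $g$ and all $f_j$ are algebraic over $\mathbb C$. So every $z_j^\top t$ is constant. ∎

### A.3 Proof of Lemma 3

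There are countably many rational subspaces. On each of them, a generic linear map is injective or surjective. This proves part 1 without hidden biases. With them, apply the same observation to the free columns of $X$ and the subspace $\mathcal N\cap\mathbf 1^\perp$.

For part 2, work in the field of functions of the curve parameter, so that $X$ and $R$ are constants. Put $t=Xw$. By (1) and (4),
$$0=v^\top\mathrm dF=\rho_v^\top X\,\mathrm dw+\rho_v^\top\omega(t)=\rho_v^\top\omega(t).$$
Let $\mathcal N$ be spanned by the rational vectors $z$ with $z^\top t$ constant. By Lemma 2, $\rho_v\in\mathcal N\otimes K$. Since $\rho_v\ne0$ and $X^\top\rho_v=0$, part 1 gives $X^\top\mathcal N\supseteq\operatorname{im}\pi$. The velocity of $w$ is orthogonal to $X^\top\mathcal N$, so $\pi w$ is constant. ∎

### A.4 Proof of Lemma 5

Suppose first that $Rv\ne0$. Then $w$ is an anchor, and it is regular by Theorem 1. By (3), the kernel of the Hessian of $\varphi_R$ is $N\times0$. Both $\varphi_R$ and its gradient vanish on $N\times\{w\}$. The Morse lemma with parameters in $N$ gives the claim.

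Suppose now that $Rv=0$. The function $\varphi_R$ does not depend on the $\ker R$ component of the output weight. Choose linear coordinates $(v',\nu)$ on a complement so that
$$\varphi_R=v'^\top w'(w)+\nu^\top f(w),$$
where the components of $w'$ have independent differentials at the neuron and those of $f$ have zero differential. Complete $w'$ to centered coordinates $(w',u)$, and write $f=f(0,u)+C(w',u)w'$. Then
$$\varphi_R=(v'+C^\top\nu)^\top w'+\nu^\top f(0,u).$$
The first term is a nondegenerate quadratic form in the coordinates $v'+C^\top\nu$ and $w'$. If $w$ is not an anchor, there is no $\nu$. If $U=0$, there is no $u$ and the second term vanishes. Otherwise the neuron is dormant. By regularity, $f$ is then scalar and $f(0,u)$ has a nonsingular Hessian, so the Morse lemma turns it into $Q(u)$.

All ranks are constant along the branch. The bases and the Morse coordinates can therefore be chosen analytically in $Y$, with fixed signatures. ∎

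### A.5 Proof of Lemma 6

We use the Łojasiewicz length argument [18, 19] twice, the second time with error terms in the manner of [20].

Let $e_t=L(\theta_t)-L(\theta_\infty)$. For large $t$ it decreases to zero by (14). If it reaches zero, the orbit is constant from then on. Otherwise (14) and Corollary 1(2) give $e_{t+1}\le e_t-\gamma e_t^{4/3}$ for some $\gamma>0$, so $e_t=O(t^{-3})$. They also give
$$\|\theta_{t+1}-\theta_t\|\le C(e_t-e_{t+1})e_t^{-2/3}\le3C\big(e_t^{1/3}-e_{t+1}^{1/3}\big).$$
Thus $\|\theta_t-\theta_\infty\|=O(1/t)$. By (15), $\|c_{t+1}\|\le\kappa\|c_t\|+Ct^{-2}$, and hence $c_t=O(t^{-2})$.

Put $\zeta_t=t\xi_t$, which is bounded. Take norms and gradients in the inner product $W(s_\infty)^{-1}$, and let $\Phi(\zeta)=P(\zeta)-\frac12\|\zeta\|^2$. By (15),
$$\zeta_{t+1}=\zeta_t-t^{-1}\nabla\Phi(\zeta_t)+O(t^{-2}).$$
With $g_t=\|\nabla\Phi(\zeta_t)\|$, we obtain for large $t$
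$$\Phi(\zeta_{t+1})\le\Phi(\zeta_t)-g_t^2/(2t)+Ct^{-3}.$$
For a large constant $C_1$, the sequence $\Phi(\zeta_t)+C_1t^{-2}$ therefore decreases to a limit $\Phi_\infty$. Its excess $b_t>0$ over this limit satisfies
$$b_t-b_{t+1}\ge(g_t+t^{-1})^2/(4t).$$

The Łojasiewicz inequality for the polynomial $\Phi$ on a compact set gives $\alpha\in[\frac12,1)$ with $|\Phi(\zeta_t)-\Phi_\infty|^\alpha\le Cg_t$ for large $t$. Hence $b_t^\alpha\le C(g_t+t^{-1})$, and
$$\|\zeta_{t+1}-\zeta_t\|\le C(g_t+t^{-1})/t\le C'\big(b_t^{1-\alpha}-b_{t+1}^{1-\alpha}\big).$$
The right-hand side is summable, so $\zeta_t$ converges. ∎
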